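# Join-Free Data-Centric Dynamic Systems and the Limit of Dataflow Criteria for Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-centric dynamic system (DCDS) updates a relational database through actions that may call external services. Verification is decidable when the data stay bounded. Boundedness is itself undecidable, and is usually certified by an acyclicity condition on a graph of data flows. In this paper we determine how far such conditions can be relaxed while ignoring guards, constraints, joins and selections. We first show that GR⁺-acyclicity, as defined by Bagheri Hariri et al. (arXiv:1203.0024), goes too far: safety is undecidable for the systems it accepts. We then show that the most general sound condition of this kind is decidable. It amounts to boundedness of *join-free* DCDSs, which we prove PSPACE-complete, both for run-boundedness with deterministic services and for state-boundedness with nondeterministic ones. The accepted systems store at most triply exponentially many values, and this is tight. Verifying them against the history preserving and persistence preserving μ-calculus, respectively, is 4EXPTIME-complete in combined complexity. Already for weakly acyclic and for GR-acyclic DCDSs, verification is 3EXPTIME-hard.

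## 1. Introduction

Data-centric dynamic systems, introduced by Bagheri Hariri, Calvanese, De Giacomo, Deutsch and Montali [1], model processes that run over a relational database and obtain new values from external services. Such a system generally has infinitely many states. Still, first-order variants of the μ-calculus can be verified when runs contain boundedly many values (for deterministic services), or when single states do (for nondeterministic services).

Neither form of boundedness is decidable, so [1] supplies sufficient conditions: weak acyclicity, GR-acyclicity, and a relaxation called GR⁺-acyclicity. All three disregard the tests that a system performs on its data, and follow only the routes along which values can travel. The authors observe that conditions of this sort can be refined again and again.

In this paper we locate the limit of the refinements that disregard such tests. Erasing guards, constraints, filters, joins and selections from a DCDS yields a *join-free* DCDS. Its effects can still form Cartesian products, project, duplicate columns and call services of any arity. We call the original system *flow-bounded* if the join-free one is bounded. Every sound condition that disregards the erased features implies flow-boundedness. The question is whether this limit is effective, and how large the systems within it can be. As in the graphs of [1], we assume throughout that an effect binds in its body every action parameter that it writes.

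We first show that GR⁺-acyclicity lies beyond the limit. It accepts a state-unbounded system with four unary relations, and it does not make even propositional safety decidable. This refutes Theorem 5.7 of [1]. (All references are to the arXiv version.)

Our main result is that flow-boundedness is PSPACE-complete under both service semantics, and guarantees a triply exponential bound that cannot be improved. The hard case is that of nondeterministic services. There, a value may have many derivations, and products make each derivation a tree. We use an affine encoding of values to replace trees by single threads, and count the values on threads with a finite transducer.

Finally, we show that verifying flow-bounded DCDSs against the logics of [1] is 4EXPTIME-complete when the process is part of the input. The same construction gives 3EXPTIME-hardness for weakly acyclic and GR-acyclic DCDSs. Hence the EXPTIME bound of [1, Sec. 6] fails for combined complexity.

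Sec. 2 recalls the model and defines flow-boundedness. Secs. 3 and 4 treat deterministic and nondeterministic services. Sec. 5 gives the lower bounds and the complexity of verification. Secs. 6 and 7 discuss the results and earlier work, and Sec. 8 concludes. The proofs are in the appendix.

## 2. Data-Centric Dynamic Systems

### 2.1 Data and Process Layers

The *data layer* of a DCDS S consists of a relational schema, equality constraints, and an initial database I₀ over an infinite set of values. The *process layer* consists of service symbols and of actions. An action has parameters, a first-order *guard*, and a set of *effects*

B ∧ [ψ] ⇝ E.

The *body* B is a union of conjunctions of relational atoms, and the *filter* ψ is a first-order formula. The *head* E is a set of atoms whose terms are variables, parameters, constants of I₀, or service calls on these. Every disjunct of B contains the variables and parameters of E. The nullary relation *true* holds initially and is copied by every action.

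A step chooses an action and parameter values satisfying its guard, and instantiates the heads on all matches of the bodies that pass the filters. It then replaces each call by an arbitrary value, equal calls receiving equal values. The result is the next database, provided that it satisfies the constraints. Facts that no effect produces are lost. With *deterministic* services, a call keeps its value for the whole run. With *nondeterministic* services, it may receive a new value at every step.

S is *run-bounded* if one number bounds the distinct values in every run. It is *state-bounded* if one number bounds the distinct values in every reachable database. We say *bounded* for the first notion when services are deterministic, and for the second when they are nondeterministic.

We write n for the size of S, including I₀, and put exp₁(x) = 2^x and exp_{k+1}(x) = 2^{exp_k(x)}. A *column* is an argument position of a relation.

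### 2.2 Flow-Bounded Systems

A DCDS is *join-free* if it has no constraints, parameters, guards or filters, and each effect has the form

R₁(x̄₁) ∧ … ∧ R_k(x̄_k) ⇝ R(t̄),  k ≥ 1,

where the arguments in the body are pairwise distinct variables. Heads are unrestricted. Such an effect *fires* exactly when R₁, …, R_k are nonempty.

The *join-free approximate* S° of S is obtained in three steps.

1. Drop constraints, guards and filters, and treat parameters as variables. This gives the positive approximate of [1].
2. Split each effect into one effect per disjunct and head atom.
3. In each body, replace every constant, and every occurrence of a variable after its first, by a new variable.

S is *flow-bounded* if S° is bounded. A *criterion* is a class of DCDSs. It is *sound* if its members are bounded, and *join-blind* if it contains S° whenever it contains S.

**Theorem 2.1.** *Under either service semantics, flow-boundedness is the largest sound join-blind criterion. Every bound for S° is a bound for S.*

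The criteria of [1] rest on two graphs.

- The *dependency graph* has an edge from each body column holding a variable to each head column whose term contains that variable. The edge is *special* if the term is a call. *Weak acyclicity* forbids cycles through special edges.
- The *dataflow graph* has one edge R → P for each effect, body atom over R, head atom over P, and position of that head atom. The edge carries the action of the effect, and is *special* if the position holds a call.

Passing to S° can only remove edges from the first graph, and leaves the second unchanged. So weak acyclicity is join-blind, and so is every criterion that reads only the dataflow graph.

## 3. Deterministic Services

With deterministic services, the worst case for a join-free DCDS is that every call returns a formal term. Boundedness then depends only on the nesting depth of these terms. Weak acyclicity becomes an exact test once the dependency graph also records which relations are nonempty.

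**Theorem 3.1.** *Run-boundedness of join-free DCDSs with deterministic services is in PSPACE. If such a system is run-bounded, each run contains at most exp₃(n^{O(1)}) values.*

## 4. Nondeterministic Services

### 4.1 GR⁺-Acyclic DCDSs

Call a path π₁π₂π₃ of the dataflow graph *critical* if π₁ and π₃ are simple cycles and π₂ contains a special edge that is not in π₁. In [1], a DCDS is *GR-acyclic* if it has no critical path. It is *GR⁺-acyclic* if, in every critical path, some edge of π₂ shares its action with no later edge of π₂π₃.

**Example 4.1.** Start from {G(a)}. Three actions are always enabled. Each copies G and has the following further effects:

- α: G(x) ⇝ A(f(x)), Q(x) ⇝ Q(x);
- β: A(x) ⇝ P(x), Q(x) ⇝ P(x);
- γ: P(x) ⇝ Q(x).

Each round αβγ can add a new value to Q, so the system is state-unbounded. Yet it is GR⁺-acyclic. The accumulated values survive by alternating between two simple cycles, and the definition examines one simple cycle at a time. ∎

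**Theorem 4.1.** *It is undecidable whether a given GR⁺-acyclic DCDS with nondeterministic services satisfies the propositional safety property* G ¬Halt.

### 4.2 Join-Free DCDSs

Theorem 2.1 reduces the search for the best repair to boundedness of join-free systems. Neither the dataflow graph nor the number of derivations decides this.

**Example 4.2.** Start from {R(a,b)}, with one action whose effects are

R(x,y) ⇝ R(f(x,y), f(y,x)),  R(x,y) ⇝ R(f(y,x), f(x,y)).

The number of derivations doubles at each step, but R never has more than two facts. Now change the second head to R(f(y,x), f(x,x)). The graphs and the number of derivations stay the same, and the number of facts can double at each step. ∎

**Theorem 4.2.** *State-boundedness of join-free DCDSs with nondeterministic services is in PSPACE. If such a system is state-bounded, each state contains at most exp₃(n^{O(1)}) values.*

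### 4.3 Threads and Transducers

We outline the proof, which is given in Appendix C.2. In the worst case, a call at step t returns a formal term stamped with t. We must count the distinct terms that can be present simultaneously.

A first cause of unboundedness is a product, with at least two factors of size at least two, that can be iterated along a cycle. This is detected in a graph of exponential size. If it is absent, such products are nested at most exponentially deep.

Next, we fix one *reference fact* in each nonempty relation. A *thread* is a derivation that uses reference facts for all but one body atom at each step. When terms are encoded as vectors, effects become affine maps. Every value is then an integer combination of values on threads, with doubly exponential total weight. So it suffices to count values on threads.

A thread involves only polynomially many terms at a time. An exponential-size transducer can therefore read the sequence of actions and print a canonical description of the final value. The second and last cause of unboundedness is that this transducer has unboundedly many outputs per input. This is witnessed by three paths on a common word.

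## 5. Verification

We first show that Theorems 3.1 and 4.2 are tight.

**Theorem 5.1.** *Under either service semantics:*

1. *boundedness of join-free DCDSs, and flow-boundedness of arbitrary DCDSs, are PSPACE-complete;*
2. *for every m ≥ 1 there is a bounded join-free DCDS of size m^{O(1)} that reaches a state with at least exp₃(m−1) values.*

Following [1], we verify the history preserving μ-calculus μL_A under deterministic services, and the persistence preserving μ-calculus μL_P under nondeterministic services. Both contain the propositional μ-calculus. Our lower bounds use the single formula

Φ₀ = μZ. Acc ∨ (¬Univ ∧ ⟨−⟩Z) ∨ (Univ ∧ [−]Z),

where Acc and Univ are nullary relations.

**Theorem 5.2.** *Verification of μL_A on flow-bounded DCDSs with deterministic services, and of μL_P on flow-bounded DCDSs with nondeterministic services, is 4EXPTIME-complete in combined complexity. Hardness holds for Φ₀.*

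**Theorem 5.3.** *Under either service semantics, verifying Φ₀ is 3EXPTIME-hard on DCDSs that are both weakly acyclic and GR-acyclic.*

## 6. Discussion

**Complexity.** By the time hierarchy theorem, Theorem 5.3 excludes an EXPTIME algorithm when the process layer is part of the input. An exponential bound survives for data complexity. For a fixed schema and process layer, the bounds in Appendices B and C.2 are polynomial in the size of I₀.

**Repairing GR⁺-acyclicity.** Flow-boundedness accepts the travel request system that illustrates GR⁺-acyclicity in [1]. Each action of that system has at most one effect per relation, with a single body atom. So no relation of the approximate ever has two facts.

**Reading GR-acyclicity.** The soundness proof in [1] assumes that a cycle with a special edge leads to no other cycle. This has to be read into the definition, as the effects R(x) ⇝ R(f(x)), R(x) ⇝ Q(x), Q(x) ⇝ Q(x) show. Theorem 5.3 holds under either reading. Example 4.1 is also unaffected, since its special edge lies on no cycle.

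## 7. Related Work

**Boundedness of data-aware systems.** The closest work after [1] is [2]. It proves state-boundedness undecidable for very restricted systems over unary relations, and proposes sufficient conditions inspired by chase termination. Our test is exact on a class with no restriction on arities or recursion. We do not claim to subsume conditions that exploit joins, and Theorem 4.1 concerns only the definition in [1]. Checking a *given* bound is decidable in the situation calculus [8]. Verification of state-bounded systems was extended to the full first-order μ-calculus in [6].

**Chase termination.** Weak acyclicity comes from data exchange [9]. Exact acyclicity tests are known for linear existential rules [4], and Theorem 3.1 is an easy result in that spirit. Such tests bound the depth of terms. They do not address Theorem 4.2, where depth may grow forever and only the number of coexisting terms matters. Our lower bounds adapt the repeated squaring of an ordered domain from [5] and the propositional simulation of polynomial space from [3].

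**Finite-valued transducers.** Lemma C.3 is a letter-to-letter variant of Weber's characterization of finite valuedness [11], which is related to the ambiguity criteria of [12]. We include a short proof. Finite valuedness is also decidable for copyless streaming string transducers [10]. Join-free effects both copy values and combine independent derivations. The new step here is the reduction that removes these two features (Lemmas C.1 and C.2).

## 8. Conclusions

Table 1 collects the results. No sound join-blind criterion accepts more than flow-boundedness, so any further gain must use the tests that S° erases.

| Class | Services | Verification (combined complexity) |
|---|---|---|
| weakly acyclic | deterministic | 3EXPTIME-hard |
| GR-acyclic | nondeterministic | 3EXPTIME-hard |
| flow-bounded (PSPACE-complete test) | either | 4EXPTIME-complete |
| GR⁺-acyclic, as defined in [1] | nondeterministic | undecidable |

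*Table 1: Verification of μL_A (deterministic services) and μL_P (nondeterministic services).*

# Appendix

## A. Data-Centric Dynamic Systems

Let w = a₁…a_T be a word of actions of a join-free DCDS. The *free run* F₀ = I₀, F₁, …, F_T on w lets a call f(ū) at step t return a formal term. The term is f(ū) for deterministic services and f_t(ū) for nondeterministic ones. Identifying distinct terms with distinct new values makes this a legal run.

**Lemma A.1.** *Let I₀, …, I_T be a run of S with action word w, and let F₀, …, F_T be the free run of S° on w. There is a map h from terms to values with I_t ⊆ h(F_t) for all t.*

*Proof.* Let h fix the values of I₀. Send f_t(ū) to the value returned for f(h(ū)) at step t. In the deterministic case, send f(ū) to the value returned for f(h(ū)) anywhere in the run. If the call is not made, choose the image arbitrarily.

We use induction on t. A fact of I_t comes from a match of one disjunct in I_{t−1}. Each matched fact is the image of a fact of F_{t−1}. These facts together match the corresponding body of S°, because that body has no constants and no repeated variables. The resulting head fact is mapped by h to the given fact. ∎

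*Proof of Theorem 2.1.* By Lemma A.1, a bound for S° is a bound for S, so flow-boundedness is sound. It is join-blind because S°° = S°. If S belongs to a sound join-blind criterion, then so does S°, and hence S° is bounded. ∎

Lemma A.1 also shows that a join-free DCDS is bounded if and only if its free runs are uniformly bounded.

## B. Deterministic Services

*Proof of Theorem 3.1.* The set ν of nonempty relations and an action a determine the next such set, written ν·a. Form a graph on the pairs (ν,p), where ν is reachable and p is a column of a relation in ν. Put an edge (ν,p) → (ν·a,p′) when an effect of a fires under ν and a variable from its body column p occurs in the head term at column p′. The edge is special if that term is a call.

Suppose a special edge lies on a cycle. Reach the cycle and repeat its action word. In each round, a term in the starting column returns there as a proper subterm of another term. So the free run contains infinitely many terms.

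Otherwise, every path has fewer than n2ⁿ special edges. Tracing a term of depth d backwards, always through a deepest argument, gives a path with at least d−1 special edges. Hence all depths are at most n2ⁿ. The number z_d of terms of depth at most d satisfies z₀ ≤ n and z_{d+1} ≤ n + n·z_dⁿ. Thus a run contains at most exp₃(n^{O(1)}) terms.

The cycle test is a reachability question on vertices of polynomial size, and so is in PSPACE. ∎

## C. Nondeterministic Services

### C.1 GR⁺-Acyclic DCDSs

*Proof of Theorem 4.1.* We first check that Example 4.1 is GR⁺-acyclic. Its only special edge is G → A, with action α. In a critical path, π₂ contains this edge, followed by A → P, with action β. The cycle π₃ is either the loop at Q, with action α, or the cycle through Q and P, with actions β and γ. In the first case, the last β-edge of π₂ shares its action with no later edge. In the second case, the last α-edge of π₂ has this property.

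Given a two-counter machine, add unary relations U, C₁, C₂ and a nullary relation for each control state, including Halt. A new action copies Q into U and sets the initial control state. Each instruction becomes one or two actions, guarded by the control state.

- An increment moves a parameter value from U to C_i.
- A decrement removes a parameter value from C_i.
- A zero test is made in the guard.

These actions copy the rest of U, C₁ and C₂. The actions α, β, γ merely erase a simulation in progress. Every simulation is faithful, and the pool U can be made arbitrarily large. So Halt is reachable if and only if the machine halts.

The new actions call no services and write none of G, A, P, Q. Every new cycle uses only new actions. If π₃ is such a cycle, the last α-edge of π₂ again has the required property. ∎

### C.2 Join-Free DCDSs

We prove Theorem 4.2. We may assume that heads contain no constants: store each constant in a unary relation that every action copies, and read it from there. Let κ ≤ n bound the number of atoms in a body. Throughout, F_t denotes the free run on a word a₁…a_T.

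**Cells.** A *cell* is a pair q = (R,J), where J is a possibly empty set of columns of R. Let X_q(t) be the projection of R onto J in F_t.

Consider an effect of a_t with body R₁(x̄₁) ∧ … ∧ R_k(x̄_k) and head R(t̄). Its *argument cells* for q are q_l = (R_l,J_l), where J_l consists of the columns whose variables occur in the head terms at J. The effect induces a map

φ : X_{q₁}(t−1) × … × X_{q_k}(t−1) → X_q(t).

This map is injective, since a formal term determines its arguments. The set X_q(t) is the union of the images of these maps over the effects of a_t with head relation R. A cell is *large* at time t if |X_q(t)| ≥ 2.

**Profiles.** The *profile* c_t records the nonempty relations of F_t. It also records the pairs of columns (p,p′) such that some value in p differs from some value in p′. It determines which cells are large: (R,J) is large exactly when (p,p) is recorded for some p ∈ J.

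The profile c_t is computable in polynomial time from c_{t−1} and a_t, and we write c_t = c_{t−1}·a_t. Indeed, take two head terms of firing effects, instantiated independently. They can take different values exactly in the following cases:

- both are variables, and their columns form a recorded pair;
- exactly one is a call, or they call different services;
- they call the same service, and the columns of two corresponding arguments form a recorded pair.

Here we use that any value in a column extends to a match of a firing join-free body.

**The cell graph.** Its vertices are the pairs (c,q), where c is a reachable profile and the relation of q is nonempty in c. Their number N is at most 2^{n^{O(1)}}. Take an action a, an effect of a that fires under c, and a cell q of its head relation. For each argument cell q_l, put an edge (c,q_l) → (c·a,q). The edge is *wide* if some q_{l′} with l′ ≠ l is large under c.

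By injectivity of φ, the size of a cell does not decrease along an edge, and it at least doubles along a wide edge. Hence **if a wide edge lies on a cycle, the system is state-unbounded**.

**Threads.** At time 0, the *reference fact* of a nonempty relation R is its first fact in I₀. At time t, it is obtained by applying the first firing effect of a_t with head relation R to the reference facts of time t−1.

Every fact of I₀ is a *thread fact* at time 0. A thread fact at time t is obtained from a firing effect of a_t, using a thread fact of time t−1 for one body atom and reference facts for the others. In particular, reference facts are thread facts. Let Y_q(t) ⊆ X_q(t) be the set of projections of thread facts.

**Lemma C.1.** *If no wide edge lies on a cycle, then for all words, cells q and times t,*

|X_q(t)| ≤ (2|Y_q(t)| + 1)^W,  where W = (2κ)^N.

*Proof.* Work in the rational vector space whose basis vectors are the words over constants, symbols f_t, and pairs (f_t,i). Let [u] be the one-letter word u if u is a constant, and put

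[f_t(u₁,…,u_m)] = f_t + Σ_i (f_t,i)·[u_i],

where the dot prefixes a letter to every basis word. Thus [u] is the indicator vector of the labelled paths in the term u, and it determines u. Encode tuples componentwise.

For each map φ above there are a vector v and linear maps A_l with

[φ(x₁,…,x_k)] = v + Σ_l A_l[x_l].

Let r_l be the projection onto q_l of the reference fact of R_l at time t−1. Define φ_l(x) = φ(r₁,…,r_{l−1},x,r_{l+1},…,r_k). Then φ_l maps Y_{q_l}(t−1) into Y_q(t), and [φ_l(x)] is an affine function of [x]. Expanding both sides gives

[φ(x₁,…,x_k)] = Σ_l [φ_l(x_l)] − (k−1)[φ(r₁,…,r_k)].  (1)

Let d(c,q) be the largest number of wide edges on a path ending in (c,q). By hypothesis, d(c,q) < N.

*Claim.* For every x ∈ X_q(t) there are integers λ_y, indexed by y ∈ Y_q(t), such that

[x] = Σ λ_y[y],  Σ λ_y = 1,  Σ |λ_y| ≤ (2κ)^{d(c_t,q)}.

At time 0 we have x ∈ Y_q(0). For t > 0, write x = φ(x₁,…,x_k) and d = d(c_t,q). Affine maps preserve combinations whose coefficients sum to 1. So the combination for x_l yields one for φ_l(x_l), of no greater weight Σ|λ_y|.

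If at most one argument cell is large, all the others contain only their reference tuple. Then x = φ_l(x_l) for some l, and d(c_{t−1},q_l) ≤ d finishes this case.

Otherwise all k edges are wide, so d(c_{t−1},q_l) ≤ d−1 for every l. Since φ(r₁,…,r_k) ∈ Y_q(t), equation (1) gives a combination for x. Its coefficients sum to k − (k−1) = 1, and its weight is at most k(2κ)^{d−1} + k − 1 ≤ (2κ)^d. This proves the claim.

Every [x] is therefore a sum of W vectors, each equal to 0 or to ±[y] with y ∈ Y_q(t). As [x] determines x, the bound follows. ∎

**Transducers.** A *letter-to-letter transducer* is a nondeterministic finite automaton whose transitions each read one letter and print one letter. Its outputs on a word are those of its accepting runs.

**Lemma C.2.** *There is a letter-to-letter transducer whose outputs on #a₁…a_T are in bijection with the values occurring in thread facts at time T. Its states and output letters have descriptions of polynomial size, and its transitions can be tested in polynomial time.*

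*Proof.* The *slots* of a thread fact are its own columns together with the columns of all current reference facts. Its *type* records the nonempty relations, its own relation, and the partition of the slots into *classes* holding equal terms.

A *move* consists of an action, a firing effect of that action, and a body atom over the relation of the thread fact. A move expresses each new slot either as an old class or as a call on old classes. Two new slots hold equal terms exactly when their expressions coincide, since terms stamped with the current step are new. So the move determines the new type, and assigns to each new class an *expression* over the old classes.

Apart from a start state, the states are pairs (τ,L), where τ is a type and L is a possibly empty list of distinct classes of τ. The transitions are as follows.

- From the start state, read # and go to (τ,L), for any fact of I₀ of type τ and any list L. Print the list of constants held by L.
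- From (τ,L), read a and go to (τ′,L′), for any move with action a that leads from τ to τ′. We require that L list exactly the classes occurring in the expressions of the entries of L′, in order of first occurrence. Print these expressions, replacing each class by its position in L.

A state is accepting if its list has length one.

An accepting run follows a thread, and its lists denote lists of distinct terms L₀, …, L_T, with L_T = (u). Every value u in a thread fact arises in this way, since the lists can be chosen backwards.

The output determines L₀, L₁, …, L_T in turn, and hence u. Conversely, u determines all the lists: to obtain L_{t−1} from L_t, replace each term stamped with t by its arguments and delete repetitions. The lists determine the output. So two accepting runs on the same word have the same output exactly when they yield the same u. ∎

A *dumbbell* consists of two states s and s′, possibly equal, and three paths s → s, s → s′ and s′ → s′ that read the same word. We require that s be reachable, that s′ reach an accepting state, and that the last two paths print different words.

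**Lemma C.3.** *Consider a letter-to-letter transducer with M ≥ 2 states and K ≥ 2 output letters. If it has a dumbbell, the number of outputs per input is unbounded. Otherwise, this number is at most K^ρ, where ρ = M^{10M²}.*

*Proof.* Let the paths of a dumbbell read u and print x, y, z, respectively. On u^{m+1} there are paths from s to s′ that print xⁱyz^{m−i}, for 0 ≤ i ≤ m. These words are pairwise distinct: for i < j, block j+1 is z in the first and y in the second. A fixed prefix and suffix complete them to accepting runs.

Conversely, suppose some input has more than K^ρ outputs. Scan the positions from right to left, each time keeping the remaining outputs that have the most frequent letter there. One output o remains at the end. Each position divides the number of remaining outputs by at most K. So outputs are discarded at ρ or more positions t₁ < t₂ < ⋯.

For each j, choose an accepting run d_j whose output differs from o at t_j and agrees with o after t_j. Write d(t) for the state of a run d after t letters. Colour each pair i < j by (d_j(t_i), d_i(t_j)).

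By Ramsey's theorem, a colouring of the pairs of C^{5C} points with C ≥ 2 colours has five points whose pairs all have the same colour. Apply this with C = M². Renumber the five indices as 1, …, 5, and let their colour be (s,s′).

On the input positions in (t₂,t₄], the run d₅ leads from s to s, the run d₃ leads from s to s′, and the run d₁ leads from s′ to s′. On this interval the output of d₁ agrees with o, while that of d₃ differs from o at t₃. This is a dumbbell. ∎

*Proof of Theorem 4.2.* If a wide edge lies on a cycle, the system is state-unbounded. If the transducer of Lemma C.2 has a dumbbell, then the values in thread facts are already unbounded.

Suppose that neither holds. We have M, K, N ≤ 2^{n^{O(1)}}, so ρ and W are at most exp₂(n^{O(1)}). Apply Lemmas C.1–C.3 to the cells with one column. Every state then contains at most

n·(2K^ρ + 1)^W ≤ exp₃(n^{O(1)})

values.

Both conditions can be tested by guessing paths one step at a time and storing a constant number of vertices of polynomial size. For a dumbbell, we follow three paths together and remember whether the last two have printed different letters. By Savitch's theorem, the test is in PSPACE. ∎

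## D. Verification

The constructions below work under both service semantics. We abbreviate several effects with a common body by listing their heads together.

*Proof of Theorem 5.1.* (1) Membership follows from Theorems 3.1 and 4.2, since S° is computable in polynomial time.

For hardness, take a deterministic polynomial-space Turing machine and an input. Represent a configuration by nullary relations, one for each tape position and symbol, and one for each head position and control state. Introduce an action for each head position and transition. All its effects have in their bodies the conjunction g stating that this transition applies at this position.

These effects produce the new head position, state and written symbol, and they set Acc on acceptance. They copy the other tape positions and a unary relation D, initially {0,1}. An action whose g is false erases everything except *true*.

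Add one more action, with effects Acc ⇝ Acc and Acc ∧ D(x) ∧ D(y) ⇝ D(f(x,y)). The system is join-free, and it is unbounded exactly when the machine accepts.

(2) Use nullary relations Z_i and O_i for the bits of an m-bit counter. Initially Z₁, …, Z_m, D(0) and D(1) hold. For 1 ≤ j ≤ m, let g_j = O₁ ∧ … ∧ O_{j−1} ∧ Z_j. The action inc_j has the effects

- g_j ⇝ Z₁, …, Z_{j−1}, O_j;
- g_j ∧ Z_i ⇝ Z_i and g_j ∧ O_i ⇝ O_i, for i > j;
- g_j ∧ D(x) ∧ D(y) ⇝ D(f(x,y)).

If g_j holds, inc_j increments the counter and, in the free run, squares the size of D. Otherwise it erases everything except *true*. At most 2^m − 1 increments occur, so the system is bounded. After all of them, D has

b_m = exp₂(2^m − 1) ≥ exp₃(m−1)

elements in the free run. ∎

*Proof of Theorem 5.2.* **Upper bound.** We make the abstraction argument of [1] quantitative. Let b = exp₃(n^{O(1)}) be the bound given by Theorems 2.1, 3.1 and 4.2. Fix a set Δ of 3b values containing those of I₀. Let Θ be the transition system obtained when services return only values in Δ. For deterministic services, a state includes the record of past calls.

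Relate a state of the full system to a state of Θ by any bijection h that fixes the values of I₀ and maps one state onto the other. Such an h is defined on at most 2b values, and a step introduces at most b more. So every step on either side can be matched by extending h injectively. Guards, effects and constraints are invariant under these bijections.

This gives a persistence preserving bisimulation for nondeterministic services. For deterministic services it is history preserving, because the record retains every returned value. By [1, Theorems 3.1 and 3.2], history and persistence preserving bisimulations preserve closed μL_A and μL_P formulas, respectively.

The system Θ has at most 2^{(3b)^{O(n)}} states, and can be constructed in time of the same form. Given Φ, expand its quantifiers over Δ and evaluate the fixpoints by iteration. The total time is exp₄((n+|Φ|)^{O(1)}).

**Lower bound.** By [7], 4EXPTIME equals alternating space exp₃(n^{O(1)}). Take an alternating machine with such a space bound, and an input. Choose m, polynomial in the input length, so that b_m tape cells suffice.

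Extend the counter system of Theorem 5.1(2) with a binary relation L, initially {(0,1)}, and with the constraint L(x,x) → 0 = 1. Guard inc_j by g_j, and add to it the effect

g_j ∧ D(x) ∧ D(y) ∧ D(x′) ∧ D(y′) ∧ [L(x,x′) ∨ (x = x′ ∧ L(y,y′))] ⇝ L(f(x,y), f(x′,y′)).

Suppose L is a strict linear order on D. The constraint then allows the step exactly when f is injective on D × D, and in that case the new L is a strict linear order on the new D. Hence, whenever all the O_i hold, L orders exactly b_m elements. Such a state is reached by always returning new values.

Use these elements as tape cells. Add unary relations for the tape symbols and the head, and nullary relations for the control states, Univ and Acc. A start action, guarded by O₁ ∧ … ∧ O_m, writes the initial configuration. Each machine transition becomes an action guarded by the control state and the scanned symbol.

These actions copy D and L and set nullary relations from *true*. They update tape and head by effects D(x) ∧ [ψ(x)] ⇝ P(x). The filters have polynomial size, since the successor relation and the i-th cell are definable from L by formulas of size O(1) and O(i).

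Let Univ hold exactly in universal configurations and Acc exactly in accepting ones. Treat rejecting configurations as existential ones without successors. Then Φ₀ holds initially if and only if the machine accepts.

The simulation actions call no services and do not copy the counter. So, even in the join-free approximate, services are called in at most 2^m − 1 steps of any run. The system is therefore flow-bounded. ∎

*Proof of Theorem 5.3.* Replace the counter by levels (D_i,L_i), for 0 ≤ i ≤ m, with D₀ = {0,1} and L₀ = {(0,1)} initially. Impose the constraint L_i(x,x) → 0 = 1 at every level.

For each i ≥ 1, an action guarded by ∃x D_{i−1}(x) builds level i from level i−1. It uses the two squaring effects above, without g_j and with a service f_i of its own. It does not copy level i−1. Level m is then a linear order on exp₂(m) elements.

Run the same simulation on level m, starting when D_m is nonempty and the head relation is empty. By [7], this reduces every problem in 3EXPTIME to verification of Φ₀.

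In both graphs, special edges lead only from D_{i−1} to level i. For i < m, edges entering level i come only from level i−1, and no edge enters level 0. So no special edge lies on a cycle or is reachable from one. The system is thus weakly acyclic and GR-acyclic. ∎
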